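\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Rate in the Law of Thin Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

ABSTRACT. We find an asymptotic equivalent for the relative entropy in the Law of Thin Numbers. It holds for every $\N$-valued random variable $X$, and every point process of finite total intensity, whose relative entropy with respect to the Poisson law is finite. It follows from a formula that expresses the relative entropy between an i.i.d.\ sum and a compound Poisson law through a single summand. When the one-summand expression is small, so is the relative error, uniformly in the law, the number of summands and the dimension, for fixed total intensity. On $\N$ we deduce necessary and sufficient conditions for every polynomial rate. In particular, the rate is $O(n^{-2})$ if and only if $\p(X>x)=O\big(x^{-3}(\log x)^{2}(\log\log x)^{-3}\big)$. This answers a question of Yu, and the limiting constant confirms a conjecture of Harremo\"es, Johnson and Kontoyiannis.

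\section{Introduction}

\subsection{Thinning}

For counting variables and point processes, the role of multiplication by a constant is played by R\'enyi's thinning \cite{R}.

\medskip
\textbf{Definition}: Let $a\in[0,1]$. The \textit{$a$--thinning} $T_a(X)$ of a finite point process $X$ is obtained by keeping each point of $X$ independently with probability $a$.
\medskip

Let $\mu$ be a measure of mass $T\in(0,\infty)$ on a standard Borel space $E$. We write $\Pi_t$ for the law of the Poisson process with intensity $t\mu$, and $\Pi:=\Pi_1$. A random variable with values in $\N=\{0,1,\dots\}$ is a point process on a one-point space, and in this case $\Pi$ is the Poisson law $\pi_T(k)=e^{-T}T^k/k!$. Relative entropy is denoted by $H(\cdot|\cdot)$, the number of points of $X$ by $|X|$, and the falling factorial by $(x)_k$.

Throughout the paper,
\begin{equation}
\label{eq:standing}
X \text{ has intensity measure } \mu \quad\text{and}\quad H(X|\Pi)<\infty .
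\end{equation}
On $\N$ this means $\E X=T$ and $\E X\log X<\infty$; see \cite[Proposition 1]{Y}. For independent copies $X_i$ of $X$, thinned independently, set
\[
H_n:=H\Big(\sum_{i=1}^n T_{1/n}(X_i)\,\Big|\,\Pi\Big).
\]
The Poisson counterpart of the entropic central limit theorem is the \textit{Law of Thin Numbers}.

\begin{theorem}[Harremo\"es, Johnson and Kontoyiannis \cite{HJK1}; Yu \cite{Y}]
If $X$ is $\N$-valued and satisfies \eqref{eq:standing}, then $H_n$ decreases to $0$.
\end{theorem}

\subsection{Known convergence rates}

The following estimates are known on $\N$. Finite variance gives $H_n=O(1/n)$ \cite{HJK1}, and Kavvadias \cite{K} bounds $nH_n$ by the Fisher information of $X$. Yu \cite[Section VII]{Y} proved that $H_n=O(n^{-2})$ if the law of $X$ is ultra log-concave or finitely supported. He asked how far ultra log-concavity can be relaxed, and suggested a spectral gap condition. The bound
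\begin{equation}
\label{eq:old}
\limsup_{n\to\infty} n^2H_n\le\Big(\frac{\Var(X)}{T}-1\Big)^2
\end{equation}
was obtained in \cite{HJK1} for ultra bounded laws. Using the Poisson--F\"ollmer process, Kavvadias \cite[Subsection 3.3]{K} obtained it for densities bounded away from zero and infinity.

For lower bounds, suppose that $\E(X)_k=T^k$ for all $k<r$, and put
\begin{equation}
\label{eq:kappa}
\kappa_r:=\frac{\big(\E (X)_r-T^r\big)^2}{2\,r!\,T^r},
\qquad\text{so that}\qquad
\kappa_2=\frac14\Big(\frac{\Var(X)}{T}-1\Big)^2 .
\end{equation}
Harremo\"es, Johnson and Kontoyiannis \cite[Section VI]{HJK2} showed that $\liminf n^{2r-2}H_n\ge\kappa_r$ if $\E(X)_r\le T^r$ or $\E X^{r+1}<\infty$. They conjectured that this bound is tight for ultra log-concave laws, as was known for Bernoulli variables \cite{HR}. Related entropy bounds are available for sums of Bernoulli variables \cite{BCG2}, for compound Poisson approximation \cite{BJKM}, and for the high-dimensional central limit theorem \cite{EMZ}, \cite{M}.

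\subsection{Results}

We determine $H_n$ up to a factor $1+o(1)$, assuming only \eqref{eq:standing}. The main step works for any compound Poisson law. Let $\G$ be a commutative semigroup with a neutral element $0$, which is a standard Borel space with measurable addition. For a measure $\nu$ of mass $T$ on $\G$, put
\begin{equation}
\label{eq:CP}
\Pi_t:=e^{-tT}\sum_{k=0}^\infty\frac{t^k}{k!}\,\nu^{*k},\qquad \Pi:=\Pi_1 .
\end{equation}
The Poisson process is the case where $\G$ consists of the finite configurations in $E$ and $\nu$ is $\mu$, carried by the one-point configurations. Let
\[
\psi(x):=|1+x|\log|1+x|-x,\qquad x\in\R .
\]
This function is positive except at $0$. For a probability measure $Q$ on $\G$ and $n\ge1$, define
\[
\Phi_n(Q):=\int\psi\bigg(n\Big(\frac{\mathrm{d}(Q*\Pi_{1-1/n})}{\mathrm{d}\Pi}-1\Big)\bigg)\dd\Pi ,
\]
with $\Phi_n(Q)=\infty$ if the density does not exist. Thus all summands but one are replaced by Poisson noise, and the resulting perturbation of $\Pi$ is magnified $n$ times. No convolution power of $Q$ appears.

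\begin{theorem}[One-summand formula]
\label{thm:main}
For every $T>0$ there are $c,C>0$, depending only on $T$, such that for all $\G$, $\nu$, $Q$ and $n$ as above, $\Phi_n(Q)\le c$ implies
\begin{equation}
\label{eq:main}
\big|H(Q^{*n}|\Pi)-\Phi_n(Q)\big|\le C\,\Phi_n(Q)^{7/6}.
\end{equation}
If $\Pi$ is the law of a Poisson process, then \eqref{eq:main} also holds whenever $H(Q^{*n}|\Pi)\le c$.
\end{theorem}

The dependence on $T$ cannot be removed; see Remark \ref{rem:T}. Write $Q_n$ for the law of $T_{1/n}(X)$ and $\Phi_n:=\Phi_n(Q_n)$.

\begin{corollary}
\label{cor:LTN}
For every point process satisfying \eqref{eq:standing}, we have $\Phi_n\to0$ and $H_n=\big(1+O(\Phi_n^{1/6})\big)\Phi_n$.
\end{corollary}

On $\N$ this leads to a complete description of the polynomial rates. For $\beta>0$ and large $x$, let
\[
\tau_\beta(x):=\frac{(\log x)^{\beta}}{(x\log\log x)^{\beta+1}} .
\]

\begin{theorem}
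\label{thm:rates}
Let $X$ be $\N$-valued and satisfy \eqref{eq:standing}.
\begin{enumerate}
\item Let $\beta>0$. Then $H_n=O(n^{-\beta})$ if and only if
\[
\E(X)_k=T^k\ \text{ for all } k<1+\tfrac\beta2
\quad\text{and}\quad
\p(X>x)=O(\tau_\beta(x)).
\]
\item Let $r\ge2$, and suppose that $\E X^r<\infty$ and $\E(X)_k=T^k$ for all $k<r$. Then $\liminf n^{2r-2}H_n\ge\kappa_r$, and
\[
\lim_{n\to\infty} n^{2r-2}H_n=\kappa_r\iff \p(X>x)=o(\tau_{2r-2}(x)).
\]
\end{enumerate}
\end{theorem}

The case $\beta=2$ answers Yu's question: the rate $O(n^{-2})$ is decided by the tail of $X$ alone. A finite third moment is enough, and then $n^2H_n$ converges to one quarter of the bound in \eqref{eq:old}. Ultra log-concave laws have all moments, so part (2) contains the conjecture of \cite{HJK2}. For regularly varying tails we obtain the exact rate on both sides of the threshold.

\begin{theorem}
\label{thm:RV}
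Let $X$ be $\N$-valued with mean $T$, and let $\p(X>x)$ be regularly varying with index $-\alpha$, where $\alpha>1$. Let $r$ be the least integer with $\E(X)_r\ne T^r$. Then
\[
H_n\sim\frac{\kappa_r}{n^{2r-2}}+\frac{n\log n}{(\alpha-1)^{\alpha}}\ \p\Big(X>\frac{n\log n}{\log\log n}\Big),
\]
where the first term is omitted if $r\ge\alpha$.
\end{theorem}

\begin{remark}
If $\p(X=k)$ is proportional to $(k+1)^{-1-\alpha}$ with $2<\alpha<3$, then $H_n$ has order $(n\log n)^{1-\alpha}(\log\log n)^\alpha$. These laws have finite variance and finite Fisher information. Hence the power of $n$ in the $O(1/n)$ bounds of \cite{HJK1} and \cite{K} cannot be improved under those assumptions.
\end{remark}

We return to point processes. Let $\rho_k:E^k\to[0,\infty]$ be the density of the $k$-th factorial moment measure of $X$ with respect to $\mu^k$, so that $\rho_0=\rho_1=1$. Let $Y_n=T_{1/n}(X)$, and let $Z_n\sim\Pi_{1-1/n}$ be independent of $(X,Y_n)$. The contribution of a summand that keeps more than $r$ points is measured by
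\begin{equation}
\label{eq:R}
R_{n,r}:=\int\psi(v_{n,r})\dd\Pi,\quad\text{where}\quad v_{n,r}\Pi:=n\,\p\big(Y_n+Z_n\in\cdot\,,\ |Y_n|>r\big).
\end{equation}
Put $p_k:=\p(|X|=k)$. Given $|X|=k$, list the points of $X$ in random order, and let $d_k$ be the relative entropy of this list with respect to $(\mu/T)^k$. Finally, let
\[
M:=\sum_{k\ge1}p_k\,k^2(k+d_k).
\]
On $\N$ we have $M=\E X^3$.

\begin{theorem}
\label{thm:PP}
Let $X$ be a point process satisfying \eqref{eq:standing}.
\begin{enumerate}
\item Let $r\ge2$ and suppose that $\rho_k=1$ a.e.\ for all $k<r$. If $\rho_r\notin L^2(\mu^r)$, then $n^{2r-2}H_n\to\infty$. Otherwise,
\[
H_n=\frac{\|\rho_r-1\|_2^2+o(1)}{2\,r!\,n^{2r-2}}+(1+o(1))R_{n,r}.
\]
\item If $M<\infty$, then $n^2H_n\to\frac14\|\rho_2-1\|_2^2\in[0,\infty]$. Moreover, for all $n\ge1$,
\[
\min\{1,H_n\}\le\frac{C}{n^2}\big(\|\rho_2-1\|_2^2+M\big),
\]
where $C$ depends only on $T$.
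\end{enumerate}
\end{theorem}

\begin{remark}
Expanding a convolution power around a Poisson law is a classical device for total variation; see Le Cam \cite{LC}, Kerstan \cite{Ke}, and Deheuvels and Pfeifer \cite{DP}. Describing a rate by a one-summand leading term goes back to Hall's work on the central limit theorem \cite{Ha}. The influence of tails on entropic rates was studied in the Gaussian case in \cite{BCG1}.

For relative entropy, neither $L^1$ nor $L^2$ controls the expansion. Its second term can have total variation of the same order as $H_n$, and its first term is not in $L^2(\Pi)$ when $X$ has a polynomial tail. Lemma \ref{lem:product} provides the estimate that replaces them.
\end{remark}

\subsection{Organization}
Section \ref{s:2} collects the tools. Theorem \ref{thm:main} is proved in Subsection \ref{ss:main}, Corollary \ref{cor:LTN} and Theorem \ref{thm:PP} in Subsection \ref{ss:PP}, and Theorems \ref{thm:rates} and \ref{thm:RV} in Subsection \ref{ss:N}. Subsection \ref{ss:ex} treats determinantal processes and compound sums. The Appendix contains one calculus estimate.

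\section{Preliminaries}
\label{s:2}

The constants $c,C$ depend only on $T$, and on the integers $k,r$ when these are fixed in a statement. They may change from line to line. The symbols $O$ and $o$ refer to a fixed law of $X$.

\subsection{The compound Poisson semigroup}

The finite signed measures on $\G$ form a commutative Banach algebra under convolution, with the total variation norm $\|\cdot\|$ and unit $\Pi_0$. Formula \eqref{eq:CP} makes sense for all $t\in\R$, and $\Pi_s*\Pi_t=\Pi_{s+t}$. Comparing the series term by term gives
\begin{equation}
\label{eq:dom}
|\Pi_{-1}|\le e^{2T}\Pi,\qquad \Pi_t\le e^{T}\Pi\quad(0\le t\le1).
\end{equation}
Let $Z\sim\Pi$ be the sum of $L\sim\pi_T$ independent jumps with law $\nu/T$. The density $w:=\mathrm d\Pi_3/\mathrm d\Pi$ satisfies $w(Z)=e^{-2T}\E[3^L|Z]$. By Jensen's inequality,
\begin{equation}
\label{eq:w}
\int w^{17}\dd\Pi\le\E 3^{17L}\le C.
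\end{equation}

\subsection{Two functionals}

We identify a signed measure $\sigma\ll\Pi$ with its density $s$. Put $\Theta(x):=|x|\log(1+|x|)$ and
\[
\cD(\sigma):=\int\psi(s)\dd\Pi,\qquad \cN(\sigma):=\Big(\int\Theta(s)\dd\Pi\Big)^{1/2}.
\]
For a probability measure $P\ll\Pi$ we have $H(P|\Pi)=\cD(P-\Pi)$. Both $\psi$ and $\Theta$ are continuous and positive away from $0$. Both have order $x^2$ at $0$ and order $|x|\log|x|$ at $\pm\infty$. Hence
\begin{equation}
\label{eq:equiv}
c\,\cN(\sigma)^2\le\cD(\sigma)\le C\,\cN(\sigma)^2 .
\end{equation}

The function $\Theta$ is even and convex, and $(\log 2)\min\{x^2,|x|\}\le\Theta(x)\le x^2$. Since $\Theta(x)/x^2$ decreases on $(0,\infty)$, the function $\sqrt\Theta$ is subadditive. Thus $\cN$ is increasing in $|\sigma|$, and countably subadditive by Minkowski's inequality. Moreover,
\begin{equation}
\label{eq:N}
\begin{gathered}
\cN(\sigma)\le\|s\|_2,\qquad \cN(\lambda\sigma)\le\lambda\cN(\sigma)\ \text{ for }\lambda\ge1,\\
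\|\sigma\|\le3\cN(\sigma)\ \text{ if }\cN(\sigma)\le1 .
\end{gathered}
\end{equation}
The last bound follows by splitting at $|s|=1$ and applying the Cauchy--Schwarz inequality where $|s|\le1$. The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:stab}
Let $\varepsilon>0$ and $0<\delta\le\frac12$. If $\cN(\sigma)\le\varepsilon$ and $\cN(\sigma')\le\delta\varepsilon$, then
\[
|\cD(\sigma+\sigma')-\cD(\sigma)|\le C\delta\log(1/\delta)\,\varepsilon^2 .
\]
In particular, if $\cD(\sigma_n)=O(\varepsilon_n^2)$ and $\cN(\sigma'_n)=o(\varepsilon_n)$, then $\cD(\sigma_n+\sigma'_n)=\cD(\sigma_n)+o(\varepsilon_n^2)$.
\end{lemma}

\subsection{Thinned point processes}

Here $Z\sim\Pi$ is a Poisson process and $X\sim f\Pi$. For $x\in E^k$, let $\bar x$ be the configuration with points $x_1,\dots,x_k$. For a configuration $\eta$, let $\eta^{(k)}$ be the collection of the $(|\eta|)_k$ ordered choices of $k$ of its points. The Mecke formula \cite[Chapter 4]{LP} states that, for measurable $F\ge0$,
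\[
\E\sum_{x\in Z^{(k)}}F(x,Z)=\int\E F(x,Z+\bar x)\dd\mu^k(x).
\]
It gives $\rho_k(x)=\E f(Z+\bar x)$ and, more generally,
\begin{equation}
\label{eq:rho}
\E\Big[\binom{|Z|}{i}f(Z+\bar x)\Big]=\frac1{i!}\int\rho_{k+i}(x,y)\dd\mu^i(y).
\end{equation}
On $\N$ we have $\rho_k=\E(X)_k/T^k$. For a symmetric $b\in L^1(\mu^k)$, let $\langle b\rangle_k$ be the image of $b\mu^k/k!$ under $x\mapsto\bar x$. For instance, $\Pi_t=\sum_kt^k\langle e^{-tT}\rangle_k$ for all real $t$.

\begin{lemma}
\label{lem:law}
Let $a,t\in[0,1]$.
\begin{enumerate}
\item The law of $T_a(X)$ is $\sum_{k\ge0}a^k\langle j_{k,a}\rangle_k$, where
\[
j_{k,a}(x):=\E\big[(1-a)^{|Z|}f(Z+\bar x)\big].
\]
\item The density of $\langle b\rangle_k*\Pi_t$ with respect to $\Pi$ is
\[
\eta\longmapsto e^{(1-t)T}\,\frac{1}{k!}\sum_{x\in\eta^{(k)}}t^{|\eta|-k}\,b(x),
\]
and its norm in $L^2(\Pi)$ is at most $C\|b\|_2$.
\end{enumerate}
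\end{lemma}

\begin{proof}
For $F\ge0$ we have
\[
\E F(T_a(X))=\sum_{k\ge0}\frac{a^k}{k!}\E\sum_{x\in Z^{(k)}}(1-a)^{|Z|-k}f(Z)F(\bar x),
\]
so (1) follows from the Mecke formula. So does the density in (2), because $\Pi_t$ has density $e^{(1-t)T}t^{|\eta|}$. Finally, the Cauchy--Schwarz inequality and the Mecke formula give
\[
\E\Big(\sum_{x\in Z^{(k)}}|b(x)|\Big)^2\le\E\Big[|Z|^k\sum_{x\in Z^{(k)}}b(x)^2\Big]=\|b\|_2^2\,\E(|Z|+k)^k. \qedhere
\]
\end{proof}

On $\N$, part (1) is \cite[Lemma 3.1]{K}. We also need the multiple Wiener--It\^o integral of a symmetric $b\in L^2(\mu^r)$,
\begin{equation}
\label{eq:WI}
I_r(b)(\eta):=\sum_{k=0}^r(-1)^{r-k}\binom rk\sum_{x\in\eta^{(k)}}\int b(x,y)\dd\mu^{r-k}(y).
\end{equation}
It satisfies $\int I_r(b)^2\dd\Pi=r!\,\|b\|_2^2$; see \cite[Chapter 12]{LP}.

\section{Results}

\subsection{The one-summand formula}
\label{ss:main}

In this subsection $\Pi$ is any law of the form \eqref{eq:CP}. Define
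\[
\sigma\diamond\sigma':=\sigma*\sigma'*\Pi_{-1}.
\]
This product is associative and commutative, with unit $\Pi$. For the Poisson process it is the Wick product of the densities.

\begin{lemma}
\label{lem:product}
There is $K=K(T)\ge1$ such that, if $\cN(\sigma),\cN(\sigma')\le\varepsilon\le1$, then $\sigma\diamond\sigma'\ll\Pi$ and $\cN(\sigma\diamond\sigma')\le K\varepsilon^{7/5}$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon>0$. Let $s,s'$ be the two densities, and let $Z,Z',Z''\sim\Pi$ be independent. By \eqref{eq:dom},
\[
|\sigma\diamond\sigma'|\le e^{2T}|\sigma|*|\sigma'|*\Pi=e^{2T}g\,\Pi_3,
\]
where $g(z):=\E\big[|s(Z)s'(Z')|\,\big|\,Z+Z'+Z''=z\big]$. We first estimate $g$ under $\Pi_3$. Since $1+|xy|\le(1+|x|)(1+|y|)$, we have $\Theta(xy)\le|y|\Theta(x)+|x|\Theta(y)$. Jensen's inequality, independence and \eqref{eq:N} therefore give
\begin{equation}
\label{eq:three}
\int\Theta(g)\dd\Pi_3\le\|\sigma'\|\,\cN(\sigma)^2+\|\sigma\|\,\cN(\sigma')^2\le6\varepsilon^3 .
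\end{equation}

Next we change the reference measure back to $\Pi$. With $w$ as in \eqref{eq:w},
\[
\cN(g\Pi_3)^2=\int g\log(1+gw)\dd\Pi_3 .
\]
Put $W:=\varepsilon^{-1/5}\ge1$. On $\{w\le W\}$ the integrand is at most $W\Theta(g)$, by Bernoulli's inequality. On $\{w>W\}$ it is at most
\[
\Theta(g)+g\log(1+w)\le2\Theta(g)+\Theta(w)\le2\Theta(g)+w^2 .
\]
By \eqref{eq:three} and \eqref{eq:w},
\[
\cN(g\Pi_3)^2\le12W\varepsilon^3+W^{-14}\int w^{17}\dd\Pi\le C\varepsilon^{14/5}.
\]
The factor $e^{2T}$ is absorbed using \eqref{eq:N}.
\end{proof}

\begin{proposition}
\label{prop:series}
Let $\cD(\sigma)\le c$, and let $a_2,a_3,\dots\in[-1,1]$. Then the series $\sigma':=\sum_{m\ge2}a_m\sigma^{\diamond m}$ converges in total variation, and
\[
|\cD(\sigma+\sigma')-\cD(\sigma)|\le C\,\cD(\sigma)^{7/6}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon:=\cN(\sigma)$, which we may assume positive, and $y_m:=K^{5/2}\cN(\sigma^{\diamond m})$. By \eqref{eq:equiv}, we have $y_1\le\frac12$ if $c$ is small. Lemma \ref{lem:product} says that $y_l,y_m\le y\le1$ implies $y_{l+m}\le y^{7/5}$. Writing $m=\lfloor m/2\rfloor+\lceil m/2\rceil$, we obtain by induction on $m$ that
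\[
y_m\le y_1^{(7/5)^j}\qquad\text{whenever } m\ge2^j .
\]
Consequently,
\[
\sum_{m\ge2}\cN(\sigma^{\diamond m})\le\sum_{j\ge1}2^jy_1^{(7/5)^j}\le C\varepsilon^{7/5}.
\]
By \eqref{eq:N} the series converges, and $\cN(\sigma')\le C\varepsilon^{7/5}$. Apply Lemma \ref{lem:stab} with $\delta=C\varepsilon^{2/5}$, which is at most $\frac12$ if $c$ is small. The resulting error is at most $C\varepsilon^{12/5}\log(1/\varepsilon)\le C\varepsilon^{7/3}$, and we conclude by \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V:=n(Q*\Pi_{1-1/n}-\Pi)$, so that $\Phi_n(Q)=\cD(V)$. The semigroup property gives $(\Pi+V/n)^{\diamond n}=Q^{*n}$. Hence
\[
Q^{*n}-\Pi=V+\sum_{m=2}^n\binom nm n^{-m}\,V^{\diamond m},
\]
and the first assertion follows from Proposition \ref{prop:series}.

For the second assertion we invert this series. Let $\sigma:=Q^{*n}-\Pi$ and $B:=\sigma*\Pi_{-1}$, and suppose that $\cD(\sigma)=H(Q^{*n}|\Pi)\le c$. If $c$ is small, then $\|B\|<1$, and
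\[
Q':=\Pi_{1/n}*\sum_{m\ge0}\binom{1/n}{m}B^{*m}
\]
satisfies $(Q')^{*n}=\Pi*(\Pi_0+B)=Q^{*n}$.

We claim that $Q'=Q$. The mass of the empty configuration is multiplicative under convolution. So $Q'(\{0\})=e^{-T/n}(1+B(\{0\}))^{1/n}$ is positive, and it equals $Q(\{0\})$ because their $n$-th powers agree. For $k\ge1$, the $k$-point part of $Q^{*n}$ is $nQ(\{0\})^{n-1}$ times the $k$-point part of $Q$, plus terms involving only parts with fewer points. The same holds for $Q'$, so the claim follows by induction on $k$.

Therefore
\[
V=\sigma+\sum_{m\ge2}n\binom{1/n}{m}\sigma^{\diamond m},
\]
and these coefficients lie in $[-1,1]$. Proposition \ref{prop:series} gives $|\Phi_n(Q)-\cD(\sigma)|\le C\cD(\sigma)^{7/6}$. For small $c$ this implies $\cD(\sigma)\le2\Phi_n(Q)$, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}
\label{rem:T}
Let $n=2$, and let $Q$ be $\pi_{T/2}$ conditioned on the even integers. Then $Q*\pi_{T/2}=(\pi_T+e^{-T}\pi_0)/(1+e^{-T})$, so $\Phi_2(Q)$ is at most a universal multiple of $e^{-T}$. On the other hand, $Q^{*2}$ is supported on the even integers, so $H(Q^{*2}|\pi_T)\ge\log\frac{2}{1+e^{-2T}}$. Thus the constants in Theorem \ref{thm:main} cannot be uniform in $T$.
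\end{remark}

\begin{remark}
There is also a version for summands with different laws $Q^{(1)},\dots,Q^{(n)}$. If each has mass greater than $\frac12$ at $0$, then $\log Q^{(i)}$ is defined by its power series. Put $\sigma:=\big(\sum_i\log Q^{(i)}-\nu+T\Pi_0\big)*\Pi$. The law of the sum is $\sum_{m\ge0}\sigma^{\diamond m}/m!$. By Proposition \ref{prop:series}, its relative entropy is within $C\cD(\sigma)^{7/6}$ of $\cD(\sigma)$, provided that $\sigma\ll\Pi$ and $\cD(\sigma)\le c$.
\end{remark}

\subsection{Law of Thin Numbers for point processes}
\label{ss:PP}

Let $a:=1/n$, and define $u_n$ by
\begin{equation}
\label{eq:u}
u_n\Pi=n(Q_n-\Pi_a)*\Pi_{1-a},
\end{equation}
so that $\Phi_n=\cD(u_n)$. For $r\ge1$ put $\varepsilon_{n,r}:=n\E\min\{1,|X|/n\}^{r+1}$. A union bound gives
\begin{equation}
\label{eq:mass}
\int v_{n,r}\dd\Pi=n\,\p(|Y_n|>r)\le\varepsilon_{n,r}\le n^{1-\gamma}\E|X|^\gamma,\qquad 1\le\gamma\le r+1 .
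\end{equation}
By dominated convergence,
\begin{equation}
\label{eq:eps}
\varepsilon_{n,r}=o(n^{1-r})\qquad\text{if }\E|X|^r<\infty .
\end{equation}
We first identify what remains of $u_n$ after $v_{n,r}$ is removed.

\begin{proposition}
\label{prop:expansion}
Let $r\ge1$, and suppose that $\rho_k=1$ for $k<r$ and $\rho_r\in L^2(\mu^r)$. Then
\[
n^{r-1}(u_n-v_{n,r})\longrightarrow h:=\frac{1}{r!}I_r(\rho_r-1)\quad\text{in }L^2(\Pi),
\]
and $\|u_n-v_{n,r}\|_2\le C(1+\|\rho_r-1\|_2)\,n^{1-r}$ for all $n$.

If in addition $X$ is $\N$-valued, $\rho_r=1$ and $\E X^{r+s}<\infty$ for some $s\in(0,1]$, then $\|u_n-v_{n,r}\|_2=O(n^{1-r-s})$.
\end{proposition}

\begin{proof}
By \eqref{eq:R}, \eqref{eq:u} and Lemma \ref{lem:law}, the function $n^{r-1}(u_n-v_{n,r})$ is the density of
\begin{equation}
\label{eq:split}
\sum_{k=0}^r\big\langle a^{k-r}(j_{k,a}-e^{-aT})\big\rangle_k*\Pi_{1-a}-a^{-r}\sum_{k>r}a^k\langle e^{-aT}\rangle_k*\Pi_{1-a}.
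\end{equation}
The subtracted measure has density $a^{-r}\p(\mathrm{Bin}(|\eta|,a)>r)\le a|\eta|^{r+1}$, whose $L^2(\Pi)$ norm is at most $Ca$.

Fix $k\le r$ and let $m:=r-k$. For $N\in\N$, consecutive partial sums of the binomial expansion of $(1-a)^N$ lie on opposite sides of it. Hence
\[
\Big|(1-a)^N-\sum_{i=0}^m\binom Ni(-a)^i\Big|\le a^m\binom Nm\min\{1,aN\}.
\]
Insert this into $j_{k,a}(x)-e^{-aT}=\E[(1-a)^{|Z|}(f(Z+\bar x)-1)]$. The terms with $i<m$ vanish by \eqref{eq:rho}. Thus $a^{k-r}(j_{k,a}-e^{-aT})=b_k+e_{k,a}$, where
\begin{align}
b_k(x)&:=\frac{(-1)^m}{m!}\int(\rho_r(x,y)-1)\dd\mu^m(y),\notag\\
|e_{k,a}(x)|&\le\E\Big[\binom{|Z|}{m}\min\{1,a|Z|\}\big(f(Z+\bar x)+1\big)\Big].
\label{eq:error}
\end{align}
Both $|b_k|$ and $|e_{k,a}|$ are at most $\int(\rho_r(\cdot,y)+1)\dd\mu^m(y)$. This function has $L^2(\mu^k)$ norm at most $C(1+\|\rho_r-1\|_2)$. Together with Lemma \ref{lem:law}(2), this proves the bound valid for all $n$.

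By dominated convergence, $e_{k,a}\to0$ almost everywhere, and then also in $L^2(\mu^k)$. Lemma \ref{lem:law}(2) and dominated convergence now show that the density of \eqref{eq:split} converges in $L^2(\Pi)$ to that of $\sum_{k\le r}\langle b_k\rangle_k*\Pi$. By \eqref{eq:WI}, this density is $h$.

Under the additional assumptions all $b_k$ vanish. In \eqref{eq:error} use $\min\{1,aZ\}\le(aZ)^s$ and the identity $\E[F(Z)f(Z+k)]=T^{-k}\E[(X)_kF(X-k)]$. This gives $e_{k,a}=O(a^s)$, and the last assertion follows.
\end{proof}

\begin{proposition}
\label{prop:R}
All $R_{n,r}$ with $r\ge1$ are finite, and $R_{n,1}\to0$. If $M<\infty$, then $n^2R_{n,2}\le CM$ for all $n$, and $n^2R_{n,2}\to0$.
\end{proposition}

\begin{proof}
The chain rule gives $H(X|\Pi)=H\big(|X|\,\big|\,\pi_T\big)+\sum_kp_kd_k$. So \eqref{eq:standing} and \cite[Proposition 1]{Y} imply
\begin{equation}
\label{eq:finite}
\sum_kp_k\big(k\log(1+k)+d_k\big)<\infty .
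\end{equation}

Fix $k$ with $p_k>0$, and let $(\xi_1,\dots,\xi_k)$ be the randomly ordered points of $X$ given $|X|=k$. By exchangeability and convexity, the successive terms of the chain rule for $d_k$ are nondecreasing. Hence $(\xi_1,\dots,\xi_j)$ has relative entropy at most $jd_k/k$ with respect to $(\mu/T)^j$; this is Han's inequality.

Let $g_{k,j}$ be the density of the configuration obtained by adding $\xi_1,\dots,\xi_j$ to an independent $Z\sim\Pi$. If the added points were independent with law $\mu/T$, the density would be $(|\eta|)_j/T^j$. Data processing and Jensen's inequality give
\[
\int g_{k,j}\log g_{k,j}\dd\Pi\le\frac{jd_k}{k}+\E\log\frac{(|Z|+j)_j}{T^j}\le\frac{jd_k}{k}+j\log\Big(1+\frac jT\Big).
\]
Since $g\log(1+Tg)\le g\log(1+T)+g\log g+1$, we obtain, for $1\le j\le k$,
\begin{equation}
\label{eq:gkj}
\int g_{k,j}\log(1+Tg_{k,j})\dd\Pi\le Cj\Big(\log(1+j)+\frac{d_k}{k}\Big).
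\end{equation}

Let $r\in\{1,2\}$, $B_k\sim\mathrm{Bin}(k,1/n)$ and $m_n:=n\p(|Y_n|>r)$. By \eqref{eq:mass} and \eqref{eq:eps}, we have $m_n\le T$ and $m_n\to0$. By \eqref{eq:dom},
\[
v_{n,r}\le e^T\sum_k\sum_{r<j\le k}np_k\,\p(B_k=j)\,g_{k,j},
\]
and the coefficients in the double sum add up to $m_n$. The convexity of $\Theta$ therefore yields $n^{2r-2}R_{n,r}\le C\sum_kp_kA_{k,n}$, where
\[
A_{k,n}:=\sum_{r<j\le k}n^{2r-1}\p(B_k=j)\int g_{k,j}\log(1+m_ng_{k,j})\dd\Pi .
\]
For fixed $k$, the factors $n^{2r-1}\p(B_k=j)$ are bounded in $n$, and the integrals tend to $0$ by dominated convergence. So $A_{k,n}\to0$.

For $r=1$, \eqref{eq:gkj} and $n\E B_k=k$ give $A_{k,n}\le C(k\log(1+k)+d_k)$. For $r=2$, we use $j\le j\log(1+j)\le(j)_3$ for $j\ge3$ and $n^3\E(B_k)_3\le k^3$, which give $A_{k,n}\le Ck^2(k+d_k)$. In both cases $C$ does not depend on $k$. The assertions follow by dominated convergence, using \eqref{eq:finite} when $r=1$. Finally, $R_{n,r}\le R_{n,1}<\infty$ for every $r\ge1$.
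\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LTN}]
Proposition \ref{prop:expansion} with $r=1$ gives $\|u_n-v_{n,1}\|_2\to0$. Proposition \ref{prop:R} gives $\cN(v_{n,1})\to0$. Hence $\Phi_n\to0$, and Theorem \ref{thm:main} applies for large $n$.
\end{proof}

The next lemma shows that fast convergence forces conditions on the correlation functions.

\begin{lemma}
\label{lem:inversion}
For every $k\ge2$, we have $\|\rho_k-1\|_2^2\le C\liminf_{n\to\infty}n^{2k-2}H_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:u}, $n(Q_n-\Pi_a)=(u_n\Pi)*\Pi_{a-1}$. Comparing the $k$-point parts, we find that, for $\mu^k$-almost every $x$,
\[
a^{k-1}\big(j_{k,a}(x)-e^{-aT}\big)=e^{-aT}\sum_{I\subset\{1,\dots,k\}}(a-1)^{k-|I|}u_n(\overline{x_I}),
\]
where $x_I=(x_i)_{i\in I}$. Therefore
\[
\min\big\{|j_{k,a}(x)-e^{-aT}|,\,n^{k-1}\big\}\le n^{k-1}\sum_I\min\big\{|u_n(\overline{x_I})|,1\big\}.
\]
The image of $\mu^k$ under $x\mapsto\overline{x_I}$ is at most $C\Pi$, and $\min\{u^2,1\}\le C\psi(u)$. So the squared $L^2(\mu^k)$ norm of the right-hand side is at most $Cn^{2k-2}\Phi_n$. The left-hand side tends to $|\rho_k(x)-1|$, because $j_{k,a}$ increases to $\rho_k$. Fatou's lemma and Corollary \ref{cor:LTN} finish the proof.
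\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:PP}]
(1) The case $\rho_r\notin L^2$ follows from Lemma \ref{lem:inversion}. Suppose that $\rho_r\in L^2$, so that $\E|X|^r<\infty$. Write $\lambda_n:=n^{1-r}$ and $v_n:=v_{n,r}$, and let $h$ be as in Proposition \ref{prop:expansion}. Fix $\delta\in(0,\frac12)$ and a bounded $\tilde h$ with $\|h-\tilde h\|_2<\delta$.

For $v\ge0$ and $|y|\le\frac12$,
\[
|\psi(v+y)-\psi(v)-\psi(y)|=\Big|\int_0^y\!\!\int_0^v\frac{\mathrm ds\dd t}{1+s+t}\Big|\le2|y|v .
\]
By \eqref{eq:mass} and \eqref{eq:eps}, $\int v_n\dd\Pi=o(\lambda_n)$. Hence
\[
\cD(v_n+\lambda_n\tilde h)=R_{n,r}+\tfrac12\lambda_n^2\|\tilde h\|_2^2+o(\lambda_n^2).
\]
By Proposition \ref{prop:expansion}, $\cN(u_n-v_n-\lambda_n\tilde h)\le\delta\lambda_n$ for large $n$. Lemma \ref{lem:stab}, with $\varepsilon=\cN(v_n)+(1+\|h\|_2)\lambda_n$, gives
\[
\big|\Phi_n-\cD(v_n+\lambda_n\tilde h)\big|\le C\delta\log(1/\delta)\big(R_{n,r}+(1+\|h\|_2)^2\lambda_n^2\big).
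\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
\Phi_n=\tfrac12\lambda_n^2\|h\|_2^2+R_{n,r}+o(\lambda_n^2+R_{n,r}).
\]
Since $\|h\|_2^2=\|\rho_r-1\|_2^2/r!$, the claim follows from Corollary \ref{cor:LTN}.

(2) The limit follows from part (1) with $r=2$ and Proposition \ref{prop:R}. For the inequality we may assume $\rho_2\in L^2$. Since $M\ge T$, Propositions \ref{prop:expansion} and \ref{prop:R} give $n^2\Phi_n\le C(\|\rho_2-1\|_2^2+M)$. It remains to note that $\min\{1,H_n\}\le C\Phi_n$. This follows from Theorem \ref{thm:main} if $\Phi_n\le c$, and is trivial otherwise.
\end{proof}

\subsection{Convergence rates on $\N$}
\label{ss:N}

In this subsection $X$ is $\N$-valued. Put $\bar F(x):=\p(X>x)$, $W_n:=Y_n+Z_n$ and
\[
z_n(k):=\frac{n\,\p(W_n=k,\ X>n)}{\pi_T(k)},\qquad J_n:=\cD(z_n).
\]
We first replace $R_{n,r}$ by $J_n$, which involves only the values of $X$ above $n$.

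\begin{lemma}
\label{lem:J}
\leavevmode
\begin{enumerate}
\item Let $r\ge2$. If $\E X^r<\infty$ and $\E(X)_k=T^k$ for all $k<r$, then
\[
H_n=(\kappa_r+o(1))\,n^{2-2r}+(1+o(1))J_n .
\]
\item Let $\gamma>1$ be real. If $\E X^\gamma<\infty$ and $\E(X)_k=T^k$ for all $k<\gamma$, then $H_n=(1+o(1))J_n+o(n^{-\beta})$ for every $\beta<2\gamma-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r\ge1$. For $j>r$,
\[
n\,\p(Y_n=j,\ X\le n)\le\frac n{j!}\E\big[(X/n)^j\,\mathbf 1_{\{X\le n\}}\big]\le\frac{\varepsilon_{n,r}}{j!}.
\]
For $j\le r$, we have $n\p(Y_n=j,X>n)\le\varepsilon_{n,r}\le r!\,\varepsilon_{n,r}/j!$. By \eqref{eq:dom}, $\p(Z_n=k-j)\le e^T(k)_jT^{-j}\pi_T(k)$. Summing over $j$, we get
\[
|v_{n,r}(k)-z_n(k)|\le r!\,e^T\varepsilon_{n,r}(1+1/T)^k,
\quad\text{so}\quad
\|v_{n,r}-z_n\|_2\le C\varepsilon_{n,r}.
\]

In case (1), \eqref{eq:eps} and Lemma \ref{lem:stab} give $R_{n,r}=J_n+o(J_n+n^{2-2r})$. We then apply Theorem \ref{thm:PP}(1), noting that $\|\rho_r-1\|_2^2=2\,r!\,\kappa_r$.

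In case (2), take $r=\lceil\gamma\rceil-1$ and $s=\gamma-r$. The last assertion of Proposition \ref{prop:expansion} and \eqref{eq:mass} give $\|u_n-z_n\|_2=O(n^{1-\gamma})=o(n^{-\beta/2})$. Now use Lemma \ref{lem:stab} and Corollary \ref{cor:LTN}.
\end{proof}

The relevant size of a thinned summand is
\[
\ell=\ell_n:=\frac{\log n}{\log\log n},
\]
because at this scale Poisson probabilities are powers of $n$. Indeed, writing $y=k/\ell$, Stirling's formula gives
\begin{equation}
\label{eq:stirling}
\begin{aligned}
\pi_T(k)&=n^{-y+o(1)}&&\text{uniformly for bounded } y,\\
\log\frac1{\pi_T(k)}&\le Cy(1+\log y)\log n&&\text{for } y\ge1\text{ and large } n.
\end{aligned}
\end{equation}

We also need to compare the tails of $W_n$ and $X$. For every $\delta\in(0,\frac12]$ there are $c_\delta,t_\delta>0$ such that, for all $n$ and all $t\ge t_\delta$,
\begin{equation}
\label{eq:tails}
(1-\delta)\bar F\big((1+\delta)nt\big)\le\p(W_n\ge t,\ X>n)\le\bar F\big((1-\delta)nt\big)+e^{-c_\delta t}\bar F(n).
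\end{equation}
To see this, condition on $X=x$. If $x>(1+\delta)nt$, apply Chebyshev's inequality to $Y_n$, which has mean $x/n$ and variance at most $x/n$. If $n<x\le(1-\delta)nt$, apply Chernoff's bound to $W_n$. Its moment generating function is at most that of a Poisson variable with mean $x/n+T\le(1-\delta/2)t$.

\begin{proposition}
\label{prop:tail}
Let $\beta>0$.
\begin{enumerate}
\item We have
\[
\min\{\Phi_n,J_n\}\ge\tfrac12\,n\log n\ \bar F\big(2(\beta+2)n\ell\big)-o(n^{-\beta}).
\]
\item Let $G$ be regularly varying with index $-1-\beta$, and suppose that $\bar F(x)\le G(x)$ for large $x$. Put $\Gamma_n:=n\,G(n\ell)\log n$. Then $\limsup J_n/\Gamma_n\le\beta^{-1-\beta}$. If $\bar F=G$, then $J_n/\Gamma_n\to\beta^{-1-\beta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both lower bounds use the inequality
\begin{equation}
\label{eq:legendre}
\psi(x)\ge xt-(e^t-1),\qquad x\in\R,\ t\ge0 .
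\end{equation}
It is trivial for $x\le0$. For $x>0$ it follows from $\psi(x)=\sup_t\{(1+x)t-e^t+1\}$.

(1) Let $A:=\{k\ge(\beta+2)\ell\}$. By \eqref{eq:stirling}, $\pi_T(A)=n^{-\beta-2+o(1)}$. Both $u_n$ and $z_n$ are at least $z_n-n$. Applying \eqref{eq:legendre} on $A$ with $t=\log n$, we get
\[
\min\{\Phi_n,J_n\}\ge n\log n\ \p(W_n\in A,\ X>n)-n(1+\log n)\pi_T(A).
\]
It remains to use \eqref{eq:tails} with $\delta=\frac12$.

(2) Both $\Gamma_n$ and $nG(n)$ equal $n^{-\beta+o(1)}$. Let $\Lambda_n$ be the measure
\[
\Lambda_n:=\frac{\p(W_n/\ell\in\cdot\,,\ X>n)}{G(n\ell)} .
\]
Potter's bound \cite[Theorem 1.5.6]{BGT} states that, for every $\theta>0$, we have $G(yx)/G(x)\le2y^{-1-\beta}\max\{y^{\theta},y^{-\theta}\}$ when $x$ and $yx$ are large. In particular, $G(n)/G(n\ell)=O(\ell^{\beta+2})$. Together with \eqref{eq:tails}, this gives, for $y\ge\beta/2$,
\begin{equation}
\label{eq:Lambda}
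\limsup_{n\to\infty}\Lambda_n([y,\infty))\le y^{-1-\beta},\qquad \Lambda_n([y,\infty))=O(y^{-1-\beta/2}),
\end{equation}
where the second bound is uniform in $y$ and in large $n$. If $\bar F=G$, then \eqref{eq:tails} also gives $\Lambda_n([y,\infty))\to y^{-1-\beta}$.

\emph{Upper bound.} We have $\psi(z)\le z\log(1+z)$ for $z\ge0$, and $\sum_kz_n(k)\pi_T(k)\le nG(n)$ for large $n$. Hence
\[
J_n\le\sum_kz_n(k)\pi_T(k)\log\Big(1+\frac{nG(n)}{\pi_T(k)}\Big).
\]
By \eqref{eq:stirling}, the terms with $k<\beta\ell/2$ add up to at most $n^{-3\beta/2+o(1)}=o(\Gamma_n)$. Fix $\delta>0$. For large $n$ and all $y=k/\ell\ge\beta/2$, the logarithm is at most
\[
\big((y-\beta)_++\delta y^{1+\beta/4}\big)\log n .
\]
Here we used the first line of \eqref{eq:stirling} for bounded $y$ and the second for large $y$. Therefore
\[
\frac{J_n}{\Gamma_n}\le\int_\beta^\infty\Lambda_n([y,\infty))\dd y+\delta\int_{[\beta/2,\infty)}y^{1+\beta/4}\dd\Lambda_n(y)+o(1).
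\]
By \eqref{eq:Lambda}, the second integral is bounded, and the upper limit of the first is at most $\int_\beta^\infty y^{-1-\beta}\dd y=\beta^{-1-\beta}$. Now let $\delta\to0$.

\emph{Lower bound.} Suppose that $\bar F=G$. Fix $\beta'>\beta$ and $\theta\in(0,1)$, and apply \eqref{eq:legendre} with $t_k:=\theta(k/\ell-\beta')_+\log n$. This gives
\[
J_n\ge\theta\,\Gamma_n\int_{\beta'}^\infty\Lambda_n([y,\infty))\dd y-\sum_{k>\beta'\ell}\pi_T(k)e^{t_k}.
\]
Consecutive terms of the last sum have ratio $T(\log n)^\theta/(k+1)$, which is at most $\frac12$ for large $n$. Its first term is $n^{-\beta'+o(1)}$, so the sum is $o(\Gamma_n)$. Apply Fatou's lemma, and then let $\theta\uparrow1$ and $\beta'\downarrow\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The function $\tau_\beta$ is regularly varying with index $-1-\beta$, and
\[
n\,\tau_\beta(n\ell_n)\log n\sim n^{-\beta}.
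\]
Hence Proposition \ref{prop:tail}(2), applied to multiples of $\tau_\beta$, gives
\begin{equation}
\label{eq:suff}
\bar F=O(\tau_\beta)\ \Longrightarrow\ J_n=O(n^{-\beta}).
\end{equation}
Since $\bar F$ is monotone and $(n+1)\ell_{n+1}\sim n\ell_n$, Proposition \ref{prop:tail}(1) gives
\begin{equation}
\label{eq:nec}
\min\{\Phi_n,J_n\}=O(n^{-\beta})\ \Longrightarrow\ \bar F=O(\tau_\beta).
\end{equation}
Both implications also hold with $o$ in place of $O$.

(1) Suppose that $H_n=O(n^{-\beta})$. Lemma \ref{lem:inversion} gives $\rho_k=1$ for $2\le k<1+\beta/2$, which is the moment condition. The tail condition follows from Corollary \ref{cor:LTN} and \eqref{eq:nec}.

Conversely, assume both conditions. Then $J_n=O(n^{-\beta})$ by \eqref{eq:suff}, and $\E X^\gamma<\infty$ for every $\gamma<1+\beta$. If $1+\beta/2$ is an integer, apply Lemma \ref{lem:J}(1) with $r=1+\beta/2$. Otherwise, choose $\gamma\in(1+\beta/2,1+\beta)$ such that $[1+\beta/2,\gamma]$ contains no integer, and apply Lemma \ref{lem:J}(2).

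(2) Lemma \ref{lem:J}(1) gives the lower bound. It also shows that $n^{2r-2}H_n\to\kappa_r$ if and only if $J_n=o(n^{2-2r})$. By the $o$ versions of \eqref{eq:suff} and \eqref{eq:nec}, this is equivalent to $\bar F=o(\tau_{2r-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RV}]
The moments of order less than $\alpha$ are finite, so \eqref{eq:standing} holds. Those of order greater than $\alpha$ are infinite, so $r$ exists. Proposition \ref{prop:tail}(2), with $\beta=\alpha-1$, gives
\[
J_n\sim(\alpha-1)^{-\alpha}\,n\log n\ \bar F(n\ell_n)=n^{1-\alpha+o(1)}.
\]
If $r<\alpha$, then $0<\kappa_r<\infty$ and Lemma \ref{lem:J}(1) applies. If $r\ge\alpha$, choose $\gamma<\alpha$ with $2\gamma-2>\alpha-1$. Lemma \ref{lem:J}(2), with an exponent strictly between $\alpha-1$ and $2\gamma-2$, gives $H_n\sim J_n$.
\end{proof}

\subsection{Determinantal processes and compound sums}
\label{ss:ex}

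\begin{corollary}
Let $X$ be a determinantal process with Hermitian kernel $\mathsf K$ with respect to a $\sigma$-finite measure $\lambda$, and suppose that $T=\int\mathsf K(x,x)\dd\lambda(x)\in(0,\infty)$. Then
\[
\lim_{n\to\infty}n^2H_n=\frac14\iint\frac{|\mathsf K(x,y)|^4}{\mathsf K(x,x)\mathsf K(y,y)}\dd\lambda(x)\dd\lambda(y),
\]
with the convention $0/0=0$.
\end{corollary}

\begin{proof}
Hadamard's inequality gives $\rho_k\le1$. The $k$-point part of the law of $X$ is at most $\langle\rho_k\rangle_k$, so $X$ has a density $f\le e^T$. Hence $p_k\le e^T\pi_T(k)$ and
\[
p_kd_k\le p_k\log\big(e^T\pi_T(k)/p_k\big)\le e^T\pi_T(k).
\]
Thus \eqref{eq:standing} holds and $M<\infty$. Apply Theorem \ref{thm:PP}(2) with $1-\rho_2(x,y)=|\mathsf K(x,y)|^2/(\mathsf K(x,x)\mathsf K(y,y))$.
\end{proof}

The last application gives the limiting constant for compound sums with an arbitrary jump law.

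\begin{corollary}
Let $X$ be $\N$-valued with mean $T>0$ and $\E X^3<\infty$, and let $\Pi$ be any law of the form \eqref{eq:CP}. Let $S_n$ be the sum of $\sum_{i\le n}T_{1/n}(X_i)$ independent jumps with law $\nu/T$, and let $Z$ be the sum of $L\sim\pi_T$ such jumps. Then
\[
\lim_{n\to\infty}n^2H(S_n|\Pi)=\frac{(\Var(X)-T)^2}{8T^4}\ \E\Big[\E\big[(L-T)^2-L\,\big|\,Z\big]^2\Big].
\]
\end{corollary}

\begin{proof}
On $\N$, Propositions \ref{prop:expansion} and \ref{prop:R} give $\cN(u_n-h/n)=o(1/n)$, where
\[
h(k)=\frac{\Var(X)-T}{2T^2}\big((k-T)^2-k\big).
\]
The map $\sigma\mapsto\sum_k\sigma(k)(\nu/T)^{*k}$ respects convolution and sends $\pi_{tT}$ to $\Pi_t$. On densities it acts by $s\mapsto\hat s:=\E[s(L)|Z=\cdot\,]$, so it does not increase $\cN$, by Jensen's inequality. Lemma \ref{lem:stab} and dominated convergence give $n^2\cD(\hat u_n)\to\frac12\|\hat h\|_2^2$. Theorem \ref{thm:main}, applied to the image of $Q_n$, finishes the proof.
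\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We have $\psi'(z)=\log(1+z)$ for $z>-1$, and $\psi'(z)=-\log|1+z|-2$ for $z<-1$. Treating $|z|\le\frac12$ and $|z|>\frac12$ separately, we see that
\[
|\psi'(z)|\le C\log(1/\delta)\log(1+|z|)\qquad\text{if }|1+z|\ge\delta .
\]
The integral of $|\psi'|$ over the interval $\{|1+z|<\delta\}$ is at most $C\delta\log(1/\delta)$.

Let $x,y\in\R$ and $m:=|x|+|y|$. The segment from $x$ to $x+y$ meets that interval only if $m\ge\frac12$, and then $\Theta(m)\ge\Theta(\frac12)$. Therefore
\[
|\psi(x+y)-\psi(x)|\le C\log(1/\delta)\big(|y|\log(1+m)+\delta\Theta(m)\big).
\]
If $|y|\le\delta m$, then $|y|\log(1+m)\le\delta\Theta(m)$. Otherwise,
\[
|y|\log(1+m)\le|y|\log(1+|y|/\delta)\le\Theta(y)/\delta .
\]
In both cases,
\[
|\psi(x+y)-\psi(x)|\le C\log(1/\delta)\big(\delta\Theta(m)+\Theta(y)/\delta\big).
\]
Take for $x$ and $y$ the densities of $\sigma$ and $\sigma'$, and integrate. Since $\cN(|\sigma|+|\sigma'|)\le2\varepsilon$ and $\cN(\sigma')\le\delta\varepsilon$, the first assertion follows. The second follows from it and \eqref{eq:equiv}.
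\end{proof}

\end{document}
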